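# How many pure variables does latent factor regression need when the errors are correlated?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Essential Regression model of Bing, Bunea and Wegkamp, the features $X=AZ+W$ are noisy signed mixtures of $K$ separated latent factors, and $Y=Z^\top\beta+\varepsilon$. Two pure variables per factor identify $\beta$ if the coordinates of $W$ are uncorrelated. We determine how many are needed otherwise.

Suppose that each error is correlated with at most $d$ others, in unknown positions. Then $m$ pure variables per factor guarantee the identifiability of $\beta$ if and only if $m\ge 2d+2$ for even $d$, and $m\ge 2d+1$ for odd $d$. Below this threshold the sign of a coefficient can be undetermined, even when $A$ is known. At the threshold, for fixed $d$, sub-Gaussian data and well-conditioned factors, a polynomial-time estimator attains the rate known for independent errors, without knowing $K$ or the pure variables.

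We also treat approximate factor models, in which only the spectrum of the error covariance is bounded. Under the same tail and conditioning assumptions, the minimax rate over $\|\beta\|_2\le R$ is
$$R\min\Big\{1,\ \sqrt{K\log p/n}+\sqrt K/m\Big\}$$
for $K\ge3$, $R\ge1$ and $n\vee(Km)^3\le p\le e^n$. The term $\sqrt K/m$ reflects a failure of identifiability, which can be concentrated in one coefficient. It drops to $1/m$ if the pure variables are known.

## 1 Introduction

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W.\tag{1}$$
The latent vector $Z\in\mathbb R^K$ and the errors $W$ and $\varepsilon$ are centered and mutually independent. We write $\Sigma_Z=(\sigma_{ab})=\mathrm{Cov}(Z)$, $\Gamma=\mathrm{Cov}(W)$ and $\Sigma=\mathrm{Cov}(X)$. The dimension $K$ and the matrix $A$ are unknown, and the target is $\beta$.

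### 1.1 A framework for regression with correlated measurement errors

Bing, Bunea and Wegkamp (2022), henceforth BBW, study (1) when the rows of $A$ lie in the unit $\ell_1$ ball and each factor has at least two *pure variables*, that is, features which measure that factor alone. They estimate $\beta$ without knowing which features are pure. With a bounded number of pure variables per factor, their rate is $(1\vee\|\beta\|_2)\sqrt K\delta_n$, where
$$\delta_n=\sqrt{\log(p\vee n)/n}.$$

Their theory requires $\Gamma$ to be diagonal, as do the related methods of Bing, Bunea, Ning and Wegkamp (2020) and Bing, Bunea and Wegkamp (2023). Remark 2 and Table 2 of BBW contrast this requirement with the literature on approximate factor models, which only bounds the absolute row sums of $\Gamma$. The restriction matters because test items with similar wording, or assays that share a reagent, can have correlated errors, and the analyst rarely knows which pairs are affected.

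We ask how far additional pure variables can compensate for such correlations. We consider two cases: every row of $\Gamma$ has at most $d$ nonzero off-diagonal entries, or $\Gamma$ merely has bounded spectrum.

### 1.2 Our contributions

All results are under Assumption 1 below, and all rates also require Assumption 2.

**The exact number of pure variables.** Define
$$m^*(d)=\begin{cases}2d+2,& d\text{ even},\\ 2d+1,& d\text{ odd}.\end{cases}$$

| Degree $d$ of the error covariance | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Pure variables needed, $m^*(d)$ | 2 | 3 | 6 | 7 | 10 | 11 |

Theorem 1 shows that $m$ pure variables per factor guarantee identifiability exactly when $m\ge m^*(d)$. The column $d=0$ is the setting of BBW. The threshold does not depend on $K$ or $p$, and knowing $A$ does not lower it. For odd $d$, the threshold identifies $\beta$ even though it does not identify the set of pure variables.

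**A barrier at $m\asymp\sqrt K$ in approximate factor models.** Theorem 2 gives, for $K\ge3$ and $p\ge2Km$, two Gaussian models with the same distribution of $(X,Y)$. One has $\Gamma=\mathbf I_p$, and the other has absolute row sums at most $3/2$. One of their coefficients differs by order $R(1\wedge\sqrt K/m)$. Hence uniform consistency at fixed $R$ requires $m/\sqrt K\to\infty$, whatever the sample size.

**Matching estimators.** Theorem 3 and Corollary 4 show that polynomial-time estimators reach both limits. They need a bound on $d$ or on $m$, and the two constants of the model class. They do not need $K$ or any restriction on the number of nearly pure variables.

**Relation to earlier work.** For a *known* pattern of correlated errors, identifiability of one-factor models was studied by Stanghellini (1997) and Vicard (2000), whose criteria involve odd cycles.

For an unknown pattern, the closest results are the deterministic conditions for separating a low-rank matrix from a sparse one (Chandrasekaran et al., 2011; Hsu, Kakade and Zhang, 2011). The leverage scores of $A$ are at most $1/m$, so the latter conditions apply when $m$ is a large enough multiple of $d+1$. The order $m\asymp d$ is therefore expected. To our knowledge, the exact threshold, its dependence on parity, and estimation at the threshold are new. Farnè (2026) studies the related question of how many factors remain necessary when a limited number of residual links is allowed.

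The theory of approximate factor models (Chamberlain and Rothschild, 1983; Bai, 2003; Fan, Liao and Mincheva, 2013) recovers factors up to a linear transformation. Our factor $\sqrt K$ arises in the further step of fixing that transformation by means of unknown pure variables.

### 1.3 Organization of the paper

Section 2 states the assumptions and the identifiability threshold. Section 3 defines the estimators, and Section 4 gives the lower and upper bounds. The proofs are in Appendices A–C.

### 1.4 Notation

For a matrix, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and entrywise maximum norms. The $j$th row of $A$, written as a column, is $A_j$. With $\mathcal H_K$ the set of signed permutation matrices, our loss is
$$\mathrm{dist}(b,\beta)=\min_{P\in\mathcal H_K}\|b-P\beta\|_2,$$
taken to be infinite if the dimensions differ. A centered vector $\xi$ has *variance proxy* $L$ if $\mathbb E e^{u^\top\xi}\le e^{L\|u\|_2^2/2}$ for all $u$. We set $\mathrm{sign}(0)=1$. Unless stated otherwise, $c,C,C_0$ and the constants in $\asymp$ depend only on the numbers $\nu$ and $L$ below.

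## 2 Modeling assumptions and identifiability

### 2.1 Modeling assumptions

Fix $0<\nu\le1/2$ and $L\ge2$.

**Assumption 1.**

- (A0) $\|A_j\|_1\le1$ for all $j\in[p]$.
- (A1) For each $a\in[K]$, the set $I_a=\{j:A_j=\pm e_a\}$ has at least $m$ elements.
- (A2) $\Sigma_Z$ is positive definite, $\nu\le\sigma_{aa}\le L$, and $|\sigma_{ab}|\le\sigma_{aa}-\nu$ for all $b\ne a$.

This is Assumption 1 of BBW, with $m$ in place of 2 and with explicit constants.

**Assumption 2.** Each of $Z$, $W$ and $\varepsilon$ has variance proxy $L$, and $\lambda_{\min}(\Sigma_Z)\ge1/L$.

Assumption 2 implies $\|\Gamma\|_{\rm op}\le L$. For Gaussian $W$ it imposes nothing else on $\Gamma$.

For given $(p,K,m,R)$, let $\mathcal P_\infty$ be the class of models that satisfy Assumptions 1 and 2 and have $\|\beta\|_2\le R$. We say that $\Gamma$ has *degree at most $d$* if each row has at most $d$ nonzero off-diagonal entries. We write $\mathcal P_d\subset\mathcal P_\infty$ for the corresponding subclass.

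### 2.2 Identifiability of $\beta$: the exact threshold

**Theorem 1.** Let $d\ge0$ and $m\ge1$ be integers.

(a) Let $m\ge m^*(d)$. Among all models that satisfy Assumption 1 and in which $\Gamma$ has degree at most $d$, the quantities $\Sigma$ and $\mathrm{Cov}(X,Y)$ determine $K$. They also determine $(\Sigma_Z,\beta)$ up to a signed permutation.

(b) Let $m<m^*(d)$, $K\ge2$, $p\ge Km$ and $R\ge1$. There are two Gaussian models in $\mathcal P_d$, with the same $A$ and the same distribution of $(X,Y)$, whose coefficients satisfy
$$\mathrm{dist}(\beta^+,\beta^-)\ge\frac1{4m},\qquad \beta_2^+>0>\beta_2^-.$$

Part (a) is proved in Appendix B and part (b) in Appendix A.

The parity has a simple source. Two competing models can each attribute a graph of degree $d$ to their errors. The variance of a factor can be lost if these two graphs together cover every pair of its pure variables. Two 5-cycles cover all pairs among five points, whereas two matchings cannot cover a triangle. The content of part (a) is that this is the only obstruction, even when the two models disagree about $K$ and about which variables are pure.

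**Remark 1.** For odd $d$ and $m=2d+1$, the pure variables are not identifiable. Let $Z_1$ have unit variance and be independent of the other factors, and let $\beta_1=0$. Suppose it is measured only by a set $T$ of $2d$ features with loading 1 and by two features $j,j'$. Give the latter the loadings $(1,1-t)$ in one model and $(1-t,1)$ in the other.

Off the diagonal, the two signal covariances differ only on $\{j,j'\}\times T$. Split $T$ into halves $T_1,T_2$. Absorb the differences on $(\{j\}\times T_1)\cup(\{j'\}\times T_2)$ into one error covariance, and the rest into the other. Both have degree $d$, and both can be taken close to $\mathbf I_p$ for small $t$. Thus a method that must first recover all the pure variables cannot reach the threshold.

## 3 Estimation of $\beta$

Take two disjoint subsamples of size $\lfloor n/2\rfloor$. Let $\widehat\Sigma^{(1)}$ and $\widehat\Sigma^{(2)}$ be the averages of $XX^\top$ over them, and let $\widehat\Sigma^{(2)}_{XY}$ be the average of $XY$ over the second. Put
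$$\tau=\frac{\nu^2}{16L},\qquad \zeta_0=\frac{\nu^3}{100L^2}.$$

Both estimators begin by selecting one representative feature per factor.

**Algorithm 1.** *Input: a symmetric $p\times p$ matrix $M$ and an integer $d$.*

1. For each $i$, let $\widehat v_i$ be the $(d+1)$th largest of the numbers $|M_{ij}|$, $j\ne i$. Overwrite $M_{ii}$ with $\widehat v_i$.
2. For each $i$, define
$$D(i)=\Big\{j:\ \#\big\{\ell\ne j:\ \big||M_{i\ell}|-|M_{j\ell}|\big|>\nu/2\big\}\le2d\Big\}.$$
3. Start with $D=\varnothing$ and visit the indices in nonincreasing order of $\widehat v_i$, breaking ties by index. If
$$i\notin D\quad\text{and}\quad\#\{j\in D:|M_{ij}|\ge\widehat v_i-\tau\}\le d,$$
declare $i$ a representative and replace $D$ by $D\cup D(i)$.

*Output: the representatives $i_1,\dots,i_{\widehat K}$ and the modified matrix $M$.*

Step 1 is a trimmed version of the row maxima used by Bing, Bunea, Ning and Wegkamp (2020). Step 2 compares rows of a covariance matrix, as in Bunea et al. (2020), and tolerates $2d$ disagreements, as in min-max correlation clustering (Cao, Roche and Su, 2025).

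Each estimator then builds a $p\times\widehat K$ matrix $\Pi$ and an estimate $\widehat\Sigma_Z$, and returns
$$\widehat\beta=\widehat\Sigma_Z^{-1}\,\Pi^\top\widehat\Sigma^{(2)}_{XY}.\tag{2}$$
If some step is undefined, it returns zero.

**Errors of bounded degree: the estimator $\widehat\beta^{\rm sp}$.** Set $\zeta=C_0\delta_n$ for a large constant $C_0$, and
$$\zeta_1=5L\zeta/\nu,\qquad\zeta_2=9L\zeta_1/\nu.\tag{3}$$

1. Run Algorithm 1 on $(\widehat\Sigma^{(1)},d)$ and set $\Pi=(e_{i_1},\dots,e_{i_{\widehat K}})$.
2. Let $S_a=\{\ell:|M_{i_a\ell}|\ge\widehat v_{i_a}-2\zeta_1\}$. For $a<b$, each $\ell\in S_a\cup S_b$ casts one vote:
$$\mathrm{sign}(M_{i_a\ell})M_{i_b\ell}\ \text{ if }\ell\in S_a,\qquad \mathrm{sign}(M_{i_b\ell})M_{i_a\ell}\ \text{ if }\ell\in S_b\setminus S_a.$$
Let $\check\sigma_{ab}=\check\sigma_{ba}$ be the median vote.
3. Set $[\widehat\Sigma_Z]_{aa}=\widehat v_{i_a}$. For $a\ne b$, let $[\widehat\Sigma_Z]_{ab}$ be the point of the interval $[\check\sigma_{ab}-2\zeta_2,\ \check\sigma_{ab}+2\zeta_2]$ nearest to $\widehat\Sigma^{(2)}_{i_ai_b}$.

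With high probability, the last step alters only the diagonal and the entries affected by correlated errors. This is what allows us to control $\widehat\Sigma_Z$ in operator norm.

**Errors of bounded spectrum: the estimator $\widehat\beta^{\rm af}$.** For $x\in\mathbb R^p$, let $T_m(x)$ equal $\mathrm{sign}(x_j)/m$ at $m$ coordinates where $|x_j|$ is largest, and zero elsewhere.

1. Run Algorithm 1 on $(\widehat\Sigma^{(1)},d_0)$ with $d_0=\lfloor4L^2/\zeta_0^2\rfloor$.
2. Let the $a$th column of $\Pi$ be $T_m\big(\widehat\Sigma^{(1)}T_m(\widehat\Sigma^{(1)}e_{i_a})\big)$.
3. Set $\widehat\Sigma_Z=\Pi^\top\widehat\Sigma^{(2)}\Pi$.

Step 2 performs two iterations of a variant of the truncated power method (Yuan and Zhang, 2013). Both estimators use $O(np^2+p^3)$ operations.

## 4 Statistical guarantees

### 4.1 Minimax lower bounds

For a class $\mathcal P$, let $\mathfrak R(\mathcal P)$ be the infimum of all $\rho$ for which some estimator satisfies
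$$\sup_{\mathcal P}\mathbb P\{\mathrm{dist}(\widehat\beta,\beta)>\rho\}\le1/4.$$

**Theorem 2.** Let $K\ge3$, $m\ge1$ and $R>0$.

(a) If $p\ge2Km$, there are two Gaussian models in $\mathcal P_\infty$ with the same distribution of $(X,Y)$ and
$$\mathrm{dist}(\beta^0,\beta^1)\ge\frac R{160}\Big(1\wedge\frac{\sqrt K}m\Big).$$
The first has $\Gamma=\mathbf I_p$, and the second has $\max_i\sum_j|\Gamma_{ij}|\le3/2$. The vectors $\beta^0$ and $\beta^1$ differ in one coordinate only. The corresponding factor has the same pure variables in both models.

(b) If $(Km)^3\le p\le e^n$, then $\mathfrak R(\mathcal P_0)\ge cR\big(1\wedge\sqrt{K\log p/n}\big)$.

The proof is in Appendix A. In part (a), correlations of order $1/m$ conceal a small tilt of about half of the factors towards one common factor. The effects of these tilts add up in the coefficient of that factor. Part (b) supplies the sampling term of the rate. It combines the same geometry with a standard second-moment argument, as in Baraud (2002).

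**Remark 2.** Strong factors do not rule out the example in part (a). For $p=2Km$, both models have $\lambda_K(A\Sigma_ZA^\top)\ge m/2=p/(4K)$. This is the largest possible order, since $\mathrm{tr}(A\Sigma_ZA^\top)\le Lp$ under Assumption 1.

### 4.2 Rates of convergence and optimality

**Theorem 3.** There are constants $c,C>0$ such that each of the following holds with probability at least $1-(p\vee n)^{-1}$.

(a) For a model in $\mathcal P_d$ with $m\ge m^*(d)$ and $(\sqrt K+d)\delta_n\le c$, we have $\widehat K=K$ and
$$\mathrm{dist}(\widehat\beta^{\rm sp},\beta)\le C(1+\|\beta\|_2)(\sqrt K+d)\,\delta_n.$$

(b) For a model in $\mathcal P_\infty$ with $\sqrt K(\delta_n+1/m)\le c$, we have $\widehat K=K$ and
$$\mathrm{dist}(\widehat\beta^{\rm af},\beta)\le C(1+\|\beta\|_2)\sqrt K\,(\delta_n+1/m).$$

**Corollary 4.** Let $K\ge3$, $R\ge1$ and $n\vee(Km)^3\le p\le e^n$. Then
$$\mathfrak R(\mathcal P_\infty)\asymp R\Big\{1\wedge\sqrt K\Big(\delta_n+\frac1m\Big)\Big\}.$$
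If $m<m^*(d)$, then $\mathfrak R(\mathcal P_d)\ge1/(8m)$. If $m\ge m^*(d)$, then
$$\mathfrak R(\mathcal P_d)\asymp R\,(1\wedge\sqrt K\delta_n),$$
where the constants also depend on an upper bound for $d/\sqrt K$.

Both results are proved in Appendix C.

**Remark 3.** If the pure variables and their signs are known, we can let $\Pi$ average $m$ of them for each factor. The proof of Theorem 3(b) then gives the bound $C(1+\|\beta\|_2)(\sqrt K\delta_n+1/m)$, provided that $\sqrt K\delta_n+1/m\le c$. For fixed $R$, $1\ll m\lesssim\sqrt K$ and $\sqrt K\delta_n\to0$, uniform consistency is therefore possible with this knowledge and impossible without it.

**Remark 4.** Theorem 3 of BBW has the factor $1\vee\|\beta\|_2/\sqrt m$, under a restriction on nearly pure variables that our classes do not impose. For fixed $d$ and $m=m^*(d)$, their rate and ours have the same order.

We do not claim that the term $d\delta_n$ is sharp when $d\gg\sqrt K$, and we do not derive limiting distributions. The threshold in Theorem 1 is a guarantee over all admissible loadings. A particular matrix $A$ may need fewer pure variables.

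## References

- Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.
- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Ann. Statist.* 48.
- Bing, X., Bunea, F. and Wegkamp, M. (2022). Inference in latent factor regression with clusterable features. *Bernoulli* 28. arXiv:1905.12696.
- Bing, X., Bunea, F. and Wegkamp, M. (2023). Detecting approximate replicate components of a high-dimensional random vector with latent structure. *Bernoulli* 29. arXiv:2010.02288.
- Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48.
- Cao, N., Roche, S. and Su, H.-H. (2025). Min-max correlation clustering via neighborhood similarity. Preprint.
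- Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.
- Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.
- Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75.
- Farnè, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Hsu, D., Kakade, S. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57.
- Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika* 84.
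- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika* 87.
- Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.* 14.

## Appendix A. Proofs of Theorem 1(b) and Theorem 2

### A.1 Proof of Theorem 1(b)

We first partition the edges of the complete graph on $m<m^*(d)$ vertices into two graphs of maximum degree at most $d$. By deleting vertices, it suffices to treat $m=m^*(d)-1$.

- If $d$ is even, place $2d+1$ vertices on a cycle. The pairs at cyclic distance at most $d/2$ form one graph, and the remaining pairs form the other. Both are $d$-regular.
- If $d$ is odd, divide $2d$ vertices into two halves. The pairs within a half form one graph, and the pairs across form the other. Their degrees are $d-1$ and $d$.

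Let $A$ consist of $m$ copies of each $e_a^\top$, followed by zero rows. Let $G_1,G_2$ be the $p\times p$ adjacency matrices of the two graphs, placed on $I_1$. Let $D_1$ be the diagonal indicator matrix of $I_1$. Put $t=1/(4m)$ and $\rho=1/4$, and define
$$\Sigma_Z^\pm=\mathbf I_K\pm te_1e_1^\top+\rho(e_1e_2^\top+e_2e_1^\top),$$
$$\Gamma^+=\mathbf I_p-tD_1-2tG_1,\qquad\Gamma^-=\mathbf I_p+tD_1+2tG_2.$$
By Gershgorin's theorem, all four matrices have eigenvalues in $[1/2,3/2]$. Condition (A2) holds with $\nu=1/2$, and $\Gamma^\pm$ have degree at most $d$. The two covariance matrices of $X$ agree, because
$$A(\Sigma_Z^+-\Sigma_Z^-)A^\top=2t(D_1+G_1+G_2)=\Gamma^--\Gamma^+.$$

Let $h=(e_1+\rho e_2)/2$ and
$$\beta^\pm=(\Sigma_Z^\pm)^{-1}h=\frac{(1-\rho^2)e_1\pm t\rho\,e_2}{2(1-\rho^2\pm t)}.$$
Then $\|\beta^\pm\|_2\le1$, and $\mathrm{Cov}(X,Y)=Ah$ in both models. Choosing $\mathrm{Var}(\varepsilon)=2-h^\top\beta^\pm\in[1,2]$ gives $\mathrm{Var}(Y)=2$ in both. The two Gaussian distributions therefore coincide. Finally, $\beta_2^+>0>\beta_2^-$ and
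$$\mathrm{dist}(\beta^+,\beta^-)\ge\|\beta^-\|_\infty-\|\beta^+\|_\infty=\frac{(1-\rho^2)t}{(1-\rho^2)^2-t^2}\ge t.\qquad\square$$

### A.2 Proof of Theorem 2

**A common construction.** Let $r=\lfloor(K-1)/2\rfloor$, so that $K/4\le r\le K/2$. Let $0<\eta\le1/(10\sqrt r)$. Take $K$ independent standard normal *base variables*
$$U_0,\ U_1,\dots,U_r,\ V_1,\dots,V_r,$$
with one spare variable if $K$ is even.

In Model 0, the factors are the base variables. In Model 1, each $U_k$ with $k\ge1$ is replaced by $U_k'=U_k+\eta U_0$. This change of basis is within $\eta\sqrt r\le0.1$ of the identity in operator norm. Hence $\|\Sigma_Z-\mathbf I_K\|_{\rm op}\le0.21$ in both models, and the conditions on $Z$ in Assumptions 1 and 2 hold.

In both models let $\varepsilon\sim N(0,1)$ and
$$Y=\frac R2U_0+\frac R{4\sqrt r}\sum_{k=1}^r(U_k+2V_k)+\varepsilon.$$
Then $\|\beta^0\|_2=3R/4$. The vector $\beta^1$ is obtained from $\beta^0$ by decreasing the coefficient of $U_0$ by $\Delta=R\eta\sqrt r/4\le R/40$. Thus
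$$\mathrm{dist}(\beta^0,\beta^1)\ge\|\beta^0\|_2-\|\beta^1\|_2\ge\frac{\Delta(R-\Delta)}{3R/2}\ge\frac{R\eta\sqrt r}8.\tag{4}$$

Put $w_k=\eta(V_k-2U_k)$. This variable is uncorrelated with $Y$ and with every base variable other than $U_k$ and $V_k$. We use two signals that are admissible in both models:
$$\begin{aligned}U_k+w_k&=(1-2\eta)U_k+\eta V_k&&=(1-2\eta)U_k'+\eta V_k-\eta(1-2\eta)U_0,\\ U_k'+w_k&=(1-2\eta)U_k+\eta V_k+\eta U_0&&=(1-2\eta)U_k'+\eta V_k+2\eta^2U_0.\end{aligned}$$
All four coefficient vectors have $\ell_1$ norm at most one.

Give $m$ pure variables to each of $U_0,V_1,\dots,V_r$ and the spare factor. For each $k\in[r]$, reserve two further blocks of features $B_k$ and $B_k'$, of common size $N\ge m$. All remaining features have zero loadings. The construction uses at most $2KN$ features.

**Part (a).** Take $N=m$ and $\eta=\frac1{10}\min(1/m,1/\sqrt r)$. Assign the signals $A_j^\top Z$ as follows.

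| | $j\in B_k$ | $j\in B_k'$ |
|---|---|---|
| Model 0 | $U_k$ | $U_k'+w_k$ |
| Model 1 | $U_k+w_k$ | $U_k'$ |

Both models satisfy (A0) and (A1). They have the same $\mathrm{Var}(Y)$. They also have the same $\mathrm{Cov}(X,Y)$, because $\mathrm{Cov}(w_k,Y)=0$.

Let $H^0,H^1$ be the two covariance matrices of $AZ$, and let $B_k''$ be the set of pure variables of $V_k$. Up to transposition, the only nonzero entries of $H^0-H^1$ are
$$\begin{aligned}4\eta-5\eta^2&\ \text{ on }B_k\times B_k,&\qquad-\eta&\ \text{ on }B_k\times B_k'',\\ -(4\eta-5\eta^2)&\ \text{ on }B_k'\times B_k',&\qquad\eta&\ \text{ on }B_k'\times B_k''.\end{aligned}$$
Its absolute row sums are at most $5\eta m\le1/2$. Take Gaussian errors with $\Gamma^0=\mathbf I_p$ and $\Gamma^1=\mathbf I_p+H^0-H^1$. The latter has eigenvalues in $[1/2,3/2]$ and absolute row sums at most $3/2$. The two distributions of $(X,Y)$ coincide, and (4) gives the stated distance.

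**Part (b).** Take $N=\lfloor p/(2K)\rfloor\ge m\vee p/(4K)$, let $W\sim N(0,\mathbf I_p)$, and set
$$\eta=\min\Big\{\frac1{160}\sqrt{\frac{\log p}n},\ \frac1{10\sqrt r}\Big\}.$$
Let $\mathbb Q$ be the law of the data when all of $B_k$ has signal $U_k+w_k$ and all of $B_k'$ has signal $U_k'+w_k$.

Define $\mathbb P_0$ by removing $w_k$ from the signals of a uniformly random $m$-subset of $B_k$, independently over $k$. Define $\mathbb P_1$ in the same way with $B_k'$. Then $\mathbb P_s$ is a mixture of members of $\mathcal P_0$, all with coefficient $\beta^s$.

Condition on the $n$ samples of the base variables, whose law is the same under all three measures. Let $\mathbf w_k\in\mathbb R^n$ be the sample of $w_k$. We have $\|\mathbf w_k\|_2^2\sim5\eta^2\chi_n^2$ and $\mathbb P\{\chi_n^2>13n\}\le e^{-4n}$. Hence, outside an event of probability at most $re^{-4n}\le p^{-3}$,
$$\max_k\|\mathbf w_k\|_2^2\le65n\eta^2\le x:=(\log p)/384.$$

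Let $J$ be the size of the intersection of two independent uniform $m$-subsets of $[N]$. By Theorem 4 of Hoeffding (1963), $J$ is dominated in convex order by a binomial variable with parameters $m$ and $m/N$. The conditional likelihood ratio therefore satisfies
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_s}{d\mathbb Q}\Big)^2=\prod_{k=1}^r\mathbb E\,e^{\|\mathbf w_k\|_2^2J}\le\exp\Big\{\frac{rm^2}N(e^x-1)\Big\}\le e^{1/64}.$$
The last step uses $rm^2/N\le2(Km)^2/p\le2p^{-1/3}$ and $e^x-1=(p^{1/3})^{1/128}-1\le p^{1/3}/128$.

It follows that $\mathrm{TV}(\mathbb P_s,\mathbb Q)\le\frac12(e^{1/64}-1)^{1/2}+p^{-3}\le1/8$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$. For every estimator, there is thus a member of $\mathcal P_0$ under which the loss is at least $\mathrm{dist}(\beta^0,\beta^1)/2$ with probability at least $3/8$. Now apply (4). $\square$

## Appendix B. Preliminaries and proof of Theorem 1(a)

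### B.1 Setting

This appendix is deterministic. Suppose that Assumption 1 holds with $m\ge m^*(d)$, and write $H=A\Sigma_ZA^\top$. Let $G$ be a graph on $[p]$ of maximum degree at most $d$, with neighborhoods $\mathcal N(i)\not\ni i$. Suppose that, for some $0\le\zeta\le\zeta_0$, the input of Algorithm 1 satisfies
$$|M_{ij}-H_{ij}|\le\zeta\qquad\text{whenever }j\ne i\text{ and }j\notin\mathcal N(i).\tag{5}$$
With $\zeta_1,\zeta_2$ as in (3), the definition of $\zeta_0$ gives
$$2\zeta\le\zeta+\zeta_1\le\tau\le\nu/16,\qquad\zeta_2<\nu.$$

Let $g_a(j)=(\Sigma_ZA_j)_a$. By (A0) and (A2),
$$|g_a(j)|\le\sigma_{aa}-\nu(1-|A_{ja}|).\tag{6}$$
Call $j$ *$t$-close to $a$* if $|A_{ja}|\ge1-t$. In that case $\|A_j-se_a\|_1\le2t$ with $s=\mathrm{sign}(A_{ja})$. Hence, for all $b\in[K]$ and $\ell\in[p]$,
$$|g_b(j)-s\sigma_{ab}|\le2Lt,\qquad|H_{j\ell}-s\,g_a(\ell)|\le2Lt.\tag{7}$$

### B.2 Two lemmas

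**Lemma 5.** Algorithm 1 returns exactly $K$ representatives. After a signed permutation of the factors, we have for each $a$
$$A_{i_aa}\ge1-2\zeta/\nu,\qquad|\widehat v_{i_a}-\sigma_{aa}|\le\zeta,\tag{8}$$
and the modified matrix satisfies
$$|M_{i_a\ell}-g_a(\ell)|\le\zeta_1\qquad\text{for all }\ell\notin\mathcal N(i_a),\text{ including }\ell=i_a.\tag{9}$$

*Proof.* **Step 1: the trimmed maxima.** Let $v_i=\max_a|g_a(i)|$ and fix a maximizer $a(i)$. If $i\in I_a$, then $a(i)=a$ by (A2). By (A0), $|H_{ij}|\le v_i$ for all $j$. At least one of the $d+1$ largest values $|M_{ij}|$, $j\ne i$, has $j\notin\mathcal N(i)$. Therefore
$$\widehat v_i\le v_i+\zeta\qquad\text{for all }i.\tag{10}$$

Each $I_a$ contains an index $i$ with at least $d+1$ non-neighbors in $I_a\setminus\{i\}$. This is immediate if $|I_a|\ge2d+2$. Otherwise $d$ is odd and $|I_a|=2d+1$. If there were no such index, $G$ would induce a $d$-regular graph on $I_a$. Its degree sum $d(2d+1)$ would be odd, which is impossible. By (5), this index has $\widehat v_i\ge\sigma_{aa}-\zeta$.

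**Step 2: the candidates.** Define $i_a$ as the first index, in the visiting order, with $a(i)=a$. By Step 1, $\widehat v_{i_a}\ge\sigma_{aa}-\zeta$. By (10) and (6),
$$\sigma_{aa}-2\zeta\le\widehat v_{i_a}-\zeta\le|g_a(i_a)|\le\sigma_{aa}-\nu(1-|A_{i_aa}|).$$
Choosing the sign of $Z_a$ so that $A_{i_aa}>0$ gives (8).

For $\ell\ne i_a$, the bound (9) follows from (5) and the second part of (7), since $\zeta+4L\zeta/\nu\le\zeta_1$. For $\ell=i_a$, it follows from (8) and the first part of (7).

**Step 3: the sets $D(i_a)$.** Let $t_0=2\tau/\nu=\nu/(8L)$. We claim that
$$\text{if }j\text{ is }t_0\text{-close to }b,\text{ then }\quad j\in D(i_a)\iff a=b.\tag{11}$$
Take $\ell\notin\mathcal N(i_a)\cup\mathcal N(j)\cup\{j\}$. By (5), (7) and (9), the difference $|M_{i_a\ell}|-|M_{j\ell}|$ is within $\zeta_1+\zeta+\nu/4<\nu/2$ of $|g_a(\ell)|-|g_b(\ell)|$.

If $a=b$, none of these $\ell$ is counted in the definition of $D(i_a)$, so the count is at most $2d$.

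If $a\ne b$, then $\big||g_a(\ell)|-|g_b(\ell)|\big|\ge\nu$ for every $\ell\in I_a\cup I_b$. The count is then at least $2m-2d-1\ge2d+1$. This proves (11).

**Step 4: induction along the visiting order.** Suppose that the representatives chosen before visiting $i$ are exactly the candidates $i_b$ that precede $i$. Put $a=a(i)$.

If $i\ne i_a$, then $i_a$ has already been chosen, so $I_a\subset D$ by (11). If $i\in D$, it is rejected. Otherwise $i\notin I_a$, and at least $m-d\ge d+1$ indices $j\in I_a$ are not neighbors of $i$. For these, (5) and (10) give
$$|M_{ij}|\ge v_i-\zeta\ge\widehat v_i-2\zeta\ge\widehat v_i-\tau,$$
so $i$ is again rejected.

If $i=i_a$, then $D$ is a union of sets $D(i_b)$ with $b\ne a$. By (11), it contains no index that is $t_0$-close to $a$. In particular $i_a\notin D$. Suppose that $j\notin\mathcal N(i_a)$ and $|M_{i_aj}|\ge\widehat v_{i_a}-\tau$. Then (8) and (9) give
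$$|g_a(j)|\ge\sigma_{aa}-\zeta-\tau-\zeta_1\ge\sigma_{aa}-2\tau.$$
By (6), $j$ is $t_0$-close to $a$, so $j\notin D$. Only neighbors of $i_a$ can therefore be counted in the acceptance test, and $i_a$ is accepted. $\square$

**Lemma 6.** The median votes satisfy $|\check\sigma_{ab}-\sigma_{ab}|\le\zeta_2$ for all $a<b$.

*Proof.* Call $\ell$ *clean* if $\ell\notin\mathcal N(i_a)\cup\mathcal N(i_b)$. At most $2d$ voters are not clean. By (8) and (9), every clean element of $I_a\cup I_b$ is a voter, and there are at least $2m-2d>2d$ of them. Clean voters thus form a strict majority.

Let $\ell\in S_a$ be clean. Then $|g_a(\ell)|\ge\sigma_{aa}-\zeta-3\zeta_1\ge\sigma_{aa}-4\zeta_1$. By (6), $\ell$ is $(4\zeta_1/\nu)$-close to $a$. With $s=\mathrm{sign}(A_{\ell a})$, the bounds (7) and (9) give
$$|M_{i_a\ell}-s\sigma_{aa}|\ \vee\ |M_{i_b\ell}-s\sigma_{ab}|\le\zeta_1+8L\zeta_1/\nu\le\zeta_2.$$
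Since $\zeta_2<\nu\le\sigma_{aa}$, the sign of $M_{i_a\ell}$ is $s$. The vote of $\ell$ is therefore within $\zeta_2$ of $\sigma_{ab}$. The same argument applies to clean $\ell\in S_b\setminus S_a$, and the claim follows. $\square$

### B.3 Proof of Theorem 1(a)

Run Algorithm 1 and the voting step with $M=\Sigma$ and $\zeta=0$. The output is a function of $\Sigma$. For any admissible model that generates $\Sigma$, condition (5) holds with $G$ the graph of nonzero off-diagonal entries of $\Gamma$.

By Lemmas 5 and 6, the number of representatives is $K$. After a signed permutation, $A_{i_a}=e_a$, $\sigma_{aa}=\widehat v_{i_a}$ and $\sigma_{ab}=\check\sigma_{ab}$. Finally,
$$\beta=\Sigma_Z^{-1}\big(\mathrm{Cov}(X_{i_a},Y)\big)_{a\in[K]}.\qquad\square$$

## Appendix C. Proofs of Theorem 3 and Corollary 4

### C.1 General principles

We use the following standard bound (Vershynin, 2012, Remark 5.40). Let a centered vector in $\mathbb R^k$ have variance proxy $s$, and let $t\ge0$ satisfy $k+t\le N$. With probability at least $1-2e^{-t}$, its empirical second moment matrix from $N$ independent copies is within $Cs\sqrt{(k+t)/N}$ of its covariance in operator norm.

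Apply this to all pairs $(X_i,X_j)$, with $t$ a large multiple of $\log(p\vee n)$. For large $C_0$ and small $\delta_n$, the event
$$\max_{s=1,2}\|\widehat\Sigma^{(s)}-\Sigma\|_\infty\le\delta:=C_0\delta_n\tag{12}$$
has probability at least $1-\frac12(p\vee n)^{-1}$.

The matrix $\Pi$ and the signed permutation in Lemma 5 depend only on the first subsample. Work in the permuted coordinates and set
$$Q=\Pi^\top A,\qquad F=\Pi^\top(\widehat\Sigma^{(2)}-\Sigma)\Pi,\qquad f=\Pi^\top\widehat\Sigma^{(2)}_{XY}-Q\Sigma_Z\beta.$$
We check below that the bound on $\widehat\Sigma^{(1)}$ in (12) implies $\widehat K=K$, $\|Q\|_{\rm op}\le2$ and $\|\Pi\|_{\rm op}\le1$. Conditionally on the first subsample, the vector $(\Pi^\top X,\ Y/(1+\|\beta\|_2))$ then has variance proxy $C$. With conditional probability at least $1-\frac12(p\vee n)^{-1}$,
$$\|F\|_{\rm op}\le C\sqrt K\delta_n,\qquad\|f\|_2\le C(1+\|\beta\|_2)\sqrt K\delta_n.\tag{13}$$

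Let $\psi=(\sqrt K+d)\delta_n$ in part (a), and $\psi=\sqrt K(\delta_n+1/m)$ in part (b). It suffices to prove, on (12) and (13), that
$$\|Q-\mathbf I_K\|_{\rm op}+\|\widehat\Sigma_Z-\Sigma_Z\|_{\rm op}\le C\psi.\tag{14}$$
Indeed, for $\psi\le c$ this gives $\|\widehat\Sigma_Z^{-1}\|_{\rm op}\le2L$. The theorem then follows from
$$\widehat\beta-\beta=\widehat\Sigma_Z^{-1}\big\{f+(Q-\mathbf I_K)\Sigma_Z\beta+(\Sigma_Z-\widehat\Sigma_Z)\beta\big\}.$$

### C.2 Proof of Theorem 3(a)

Condition (5) holds with $\zeta=\delta\le\zeta_0$ and $G$ the graph of $\Gamma$. Lemma 5 gives $\widehat K=K$, $\|\Pi\|_{\rm op}=1$ and
$$\|Q-\mathbf I_K\|_F\le4\sqrt K\zeta/\nu\le1.$$

By (7) and (8), $|H_{i_ai_b}-\sigma_{ab}|\le8L\zeta/\nu$ for all $a,b$. If $a\ne b$ and $\Gamma_{i_ai_b}=0$, it follows that $|\widehat\Sigma^{(2)}_{i_ai_b}-\sigma_{ab}|\le\zeta_2$. By Lemma 6, this entry is within $2\zeta_2$ of $\check\sigma_{ab}$ and is left unchanged. Hence the symmetric matrix
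$$E=\widehat\Sigma_Z-Q\Sigma_ZQ^\top-F$$
vanishes at every such position, and has at most $d+1$ nonzero entries per row.

Every entry of $\widehat\Sigma_Z$ is within $3\zeta_2$ of the corresponding entry of $\Sigma_Z$. Thus
$$\|E\|_\infty\le3\zeta_2+8L\zeta/\nu+\zeta\le4\zeta_2,$$
and $\|E\|_{\rm op}\le4(d+1)\zeta_2$. Together with (13), this proves (14). $\square$

### C.3 Proof of Theorem 3(b)

**Lemma 7.** Suppose that $\|\widehat\Sigma^{(1)}-\Sigma\|_\infty\le\delta$, $\|u\|_1\le1$ and $\|A^\top u-e_a\|_1\le\nu/(4L)$. Then $u'=T_m(\widehat\Sigma^{(1)}u)$ satisfies
$$\|A^\top u'-e_a\|_1\le\frac8\nu\Big(\delta+\frac{L\|u\|_2}{\sqrt m}\Big).$$

*Proof.* Let $y=\Sigma_ZA^\top u$ and $x=A^\top u'$, so that $\|x\|_1\le1$. Since $\|y-\Sigma_Ze_a\|_\infty\le\nu/4$, we have $y_a\ge\nu/2$ and $|y_b|\le y_a-\nu/2$ for $b\ne a$. Therefore
$$x^\top y\le x_ay_a+(1-x_a)(y_a-\nu/2)=y_a-\tfrac\nu2(1-x_a).$$

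Let $u^*$ have entries $\pm1/m$ on $m$ elements of $I_a$, with signs chosen so that $A^\top u^*=e_a$. By the definition of $T_m$, we have $(u'-u^*)^\top\widehat\Sigma^{(1)}u\ge0$. Substituting $\widehat\Sigma^{(1)}=H+\Gamma+(\widehat\Sigma^{(1)}-\Sigma)$ gives
$$y_a-x^\top y\le(u'-u^*)^\top(\Gamma+\widehat\Sigma^{(1)}-\Sigma)u\le2L\|u\|_2/\sqrt m+2\delta.$$
Combine the two displays with $\|x-e_a\|_1\le2(1-x_a)$. $\square$

Each row of $\Gamma$ has Euclidean norm at most $L$. The graph of pairs with $|\Gamma_{ij}|>\zeta_0/2$ therefore has degree at most $d_0$. For small $c$ we have $m\ge2d_0+2$ and $\delta\le\zeta_0/2$. Lemma 5 then applies with $\zeta=\zeta_0$, and gives $\widehat K=K$ and
$$\|A^\top e_{i_a}-e_a\|_1\le4\zeta_0/\nu\le\nu/(4L).$$

By Lemma 7, the first iterate has error at most $(8/\nu)(\delta+L/\sqrt m)$, which is at most $\nu/(4L)$ for small $c$. This iterate has Euclidean norm $m^{-1/2}$. A second application shows that the $a$th column $u_a$ of $\Pi$ satisfies
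$$\|A^\top u_a-e_a\|_1\le\rho:=(8/\nu)(\delta+L/m).$$
Consequently $\|Q-\mathbf I_K\|_F\le\sqrt K\rho\le C\psi\le1$.

The supports of the $u_a$ may overlap, so we still need to bound $\|\Pi\|_{\rm op}$. Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ keeps the nonzero entries with $\mathrm{sign}(\Pi_{ja})A_{ja}>1/2$. By (A0), the columns of $\Pi_1$ have disjoint supports, so $\|\Pi_1\|_{\rm op}^2\le1/m$. Moreover,
$$\frac1m\sum_{j:\Pi_{ja}\ne0}\big(1-\mathrm{sign}(\Pi_{ja})A_{ja}\big)=1-Q_{aa}\le\rho,$$
and all summands are nonnegative. Each column of $\Pi_2$ thus has at most $2m\rho$ nonzero entries, and $\|\Pi_2\|_F^2\le2K\rho/m$. Using $\sqrt K\rho\le1$, we obtain
$$\|\Pi\|_{\rm op}^2\le\frac2m+\frac{4K\rho}m\le\frac{6\sqrt K}m\le1.$$

Finally, $\widehat\Sigma_Z=Q\Sigma_ZQ^\top+\Pi^\top\Gamma\Pi+F$ and $\|\Pi^\top\Gamma\Pi\|_{\rm op}\le6L\sqrt K/m$. This proves (14). $\square$

For Remark 3, the same decomposition applies with $Q=\mathbf I_K$ and $\|\Pi\|_{\rm op}^2=1/m$.

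### C.4 Proof of Corollary 4

Suppose that two members of a class give the same distribution of the data and have coefficients at distance $2\rho$. Then every estimator has loss at least $\rho$, with probability at least $1/2$, under one of them. The lower bounds now follow from Theorems 1(b) and 2, because $\mathcal P_0\subset\mathcal P_d\subset\mathcal P_\infty$ and $\delta_n^2=\log p/n$.

For the upper bounds, use Theorem 3 and $1+\|\beta\|_2\le2R$ when $\psi\le c$. When $\psi>c$, use the estimator $0\in\mathbb R^K$, whose loss is at most $R$. $\square$
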